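# Forest-Normalized Magnitude Residuals: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The magnitude weight of a vertex, minus the weight that a forest assigns to a vertex of the same degree, is a rational function of the scale $q$. This *forest residual* underlies the positional encoding MagResPE. We determine exactly which functions occur. A rational function $f$ is the residual of a vertex of a finite graph if and only if it has integer Taylor coefficients, vanishes to order at least two at $q=0$, is nonnegative for small $q>0$, and obeys one further law: if $f=q^2+O(q^3)$, then $f\ge q^2/(1+q)^2$ for small $q>0$. Every such function is realized exactly, by a connected bipartite graph. The construction also determines the rational linear span of all graph magnitudes. Consequently, the poles of graph magnitudes, and the scales at which a magnitude kernel can be singular, are precisely the reciprocals of nonzero algebraic integers. Finally, no finite bank of rational scales separates all nonzero residuals from the forest baseline, and we find the least leading coefficient of a residual that a given bank misses.

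## 1 Introduction

Graph magnitude assigns a weight to each vertex by solving a linear system whose matrix is $q^{D(u,v)}$, where $D$ is the shortest-path metric (Leinster, 2019). On a forest, the weight depends only on the degree. Anonymous (2026) subtracts this forest value on an arbitrary graph, regularizes the difference, and samples it at eight scales to obtain MagResPE, a node encoding for Graph Transformers. That paper proves that the residual starts at order $q^{\lceil g/2\rceil}$ on a graph of girth $g$, with a nonnegative coefficient at that order.

These results describe how a residual begins. They leave open whether its later coefficients obey further laws, whether its values at some scales constrain its values at others, and at which scales it can blow up. All three are parts of an inverse problem: *which functions of $q$ are the forest residual of some vertex in some graph?*

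The forest normalization makes this problem tractable. A raw weight records the degree of its vertex, which limits the graphs that can produce it. The residual removes this term, and it is additive when graphs are glued at the vertex. The residuals therefore form an additive semigroup, and we identify this semigroup completely. Besides integrality and a positive onset of order at least two, there is exactly one constraint. A residual with the same leading term as that of the 4-cycle cannot lie below that of the 4-cycle near $q=0$.

The main difficulty is exact realization. A weight depends on all pairwise distances, so a path added to adjust one coefficient also changes the denominator of the function. We encode the target in a symmetry component of the kernel on which all connecting paths vanish. We then read that component through two probes of opposite sign, so that the uncontrolled contribution cancels.

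**Contributions.**

- We classify the forest residuals of vertices of finite graphs and show that connected bipartite graphs realize all of them (Theorem 1).
- We determine the rational span of graph magnitudes (Theorem 2) and the exact set of their poles and singular scales (Corollary 3).
- We show that residual values at distinct rational scales can be approximately prescribed independently, and we give a sharp divisibility law for residuals that vanish on a scale bank (Corollary 4).

## 2 Related Work

### 2.1 Magnitude and its weightings

Leinster (2019) shows that weights and magnitudes of graphs are rational functions with integer Taylor coefficients. He also proves the product and gluing formulas that we use, and he computes the magnitudes of forests, cycles, and complete bipartite graphs. Anonymous (2026) introduces the residual, proves its girth-controlled onset, and identifies its second-order coefficient. Asao et al. (2024) relate girth to magnitude homology. For our problem, such results supply necessary conditions. We know of no earlier converse, and the 4-cycle law also appears to be new.

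The closest realization results for magnitude concern the single limit $q\to1$ and allow arbitrary finite metric spaces. Roff & Yoshinaga (2025) obtain every limit in $[1,\infty)$, and Kamiyama (2026) obtains limits below one. Pendyala (2026) obtains a simple pole from a twelve-point space with irrational distance ratios. Roff & Willerton (2026) study the corresponding limit of the weighting. We use unweighted graphs and prescribe the residual of a vertex at all scales at once.

### 2.2 Realization theorems for graph spectra

Every totally real algebraic integer is an adjacency eigenvalue of a graph (Estes, 1992), and even of a tree (Salez, 2015). If a graph has eigenvalue $\vartheta$, the magnitude kernel of the cone over two copies of it has eigenvalue $(1-q)(1+q+\vartheta q)$. These theorems therefore yield singular scales that are totally real. Corollary 3 removes this restriction and produces poles as well as singular kernels.

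Two of our methods have precedents. Salez (2015) studies a set of rooted generating functions through its closure under graph operations, as we do modulo two. Placing a signed matrix in an antisymmetric component is the idea behind 2-lifts (Bilu & Linial, 2006), and our twisted pairs of paths resemble those of Cai et al. (1992). The additional task here is to control the full distance matrix.

## 3 Preliminaries and Motivation

### 3.1 Weights and the forest reference

Graphs are finite, simple, and undirected. A weight depends only on the component of its vertex, so we take graphs to be connected. Let $d_v$ be the degree of $v$, let $\mathbf e_v$ be its indicator vector, and treat $q$ as an indeterminate. Put

$$Z=\big(q^{D(u,v)}\big)_{u,v},\qquad T=Z^{-1},\qquad w=T\mathbf 1,\qquad \operatorname{Mag}(G)=\mathbf 1^\top w .$$

Writing $x=q/(1+q)$, the *forest residual* of $v$ is

$$r(v)=w(v)-(1-d_vx). \tag{1}$$

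This is the function $r_{q,0}(v)$ of Anonymous (2026). At any scale where $Z$ is invertible, it is the limit of their ridge residual $r_{q,\lambda}(v)$ as $\lambda\to0^+$. Since $Z=I+qA+O(q^2)$, with $A$ the adjacency matrix,

$$w(v)=1-d_vq+O(q^2). \tag{2}$$

### 3.2 The coefficient ring

Let
$$R=\{P/U:\ P,U\in\mathbb Z[q],\ U(0)=1\}.$$
By a classical lemma of Fatou, these are exactly the rational functions with integer Taylor coefficients at $0$. Our proofs use only the displayed definition.

An element of $R$ with constant term $1$ is a unit. Hence a matrix over $R$ that equals $I$ at $q=0$ is invertible over $R$, and $T$, $w$, and $r$ have entries in $R$. If $u$ is a unit and $J\subseteq qR$ is an ideal, inversion maps $u+J$ bijectively onto $u^{-1}+J$.

For $f\ne0$, the *order* $\operatorname{ord}f$ and the *leading coefficient* refer to the first nonzero Taylor term. We write $f\succ0$ if the leading coefficient is positive, and $f\succeq g$ if $f-g\succ0$ or $f=g$. Thus $f\succeq g$ means that $f(q)\ge g(q)$ for all sufficiently small $q>0$.

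## 4 A Construction for Prescribed Residuals

### 4.1 Wedges and doubling

The *wedge* of two graphs identifies one vertex of each. To *double* an independent set $X$ in a graph with at least one edge, add for each $y\in X$ a twin with the same neighbors as $y$. Wedges, doubling, and the Cartesian product $\square$ all preserve connected bipartite graphs. Residuals add at the common vertex of a wedge, and the other weights are unchanged. Doubling that vertex then lets the two sides interact through an explicit formula (Lemma 5).

### 4.2 Signed networks

Fix $Q,S\in q^2\mathbb Z[q]$ with $Q\neq0$. Write them as sums of signed monomials, allowing repetition:

$$Q=\sum_{i\in I_Q}\epsilon_iq^{\ell_i},\qquad S=\sum_{i\in I_S}\epsilon_iq^{\ell_i},\qquad \epsilon_i=\pm1,\quad \ell_i\ge2 .$$

A *site* is a point $s\in\{0,1\}^{I_Q\sqcup I_S}$. It is *even* or *odd* according to the parity of $\sum_{i\in I_Q}s_i$. Two sites differing only in coordinate $i$ form a *link of direction $i$* if $i\in I_Q$, or if $i\in I_S$ and both sites are odd.

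The graph $B(Q,S)$ has four *keys* $(s,a,b)$ at each site $s$, where $a,b\in\{\pm1\}$. For each link $\{s,s'\}$ of direction $i$ and each $\sigma\in\{\pm1\}$, it also has two *wires*. A wire is a path on $\ell_i-1$ new vertices, attached as follows.

| Wire | First vertex is joined to | Last vertex is joined to |
|---|---|---|
| Type 1 | $(s,\sigma,1)$ and $(s,\sigma,-1)$ | $(s',\sigma,1)$ and $(s',\sigma,-1)$ |
| Type 2 | $(s,1,\sigma)$ and $(s,-1,\sigma)$ | $(s',1,-\epsilon_i\sigma)$ and $(s',-1,-\epsilon_i\sigma)$ |

The four wires of a link do not depend on the order of $s$ and $s'$. The graph is connected because $I_Q\ne\emptyset$. It is bipartite because the coloring of keys by $\sum_i\ell_is_i \bmod 2$ extends along the wires. We write $X$ for the independent set of keys at even sites.

### 4.3 Probes and assembly

Let $H=K_2\,\square\,K_2\,\square\,K_2\,\square\,C_6$, and fix a vertex $c$. Let $c_+$ be obtained from $c$ by moving to the antipode in $C_6$, and $c_-$ by changing all three $K_2$ coordinates.

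Fix $k\ge3$. The *probe* $A_\pm$ is formed by wedging $C_{2k}$ onto $H$ at $c_\pm$ and then doubling $c_\pm$. Its *base* is $c$. Its *tip* is the vertex of $C_{2k}$ opposite $c_\pm$.

For a sign pattern $\pi\in\{\pm1\}^X$, wedge a copy of $A_{\pi(y)}$ by its base onto each $y\in X$ in $B(Q,S)$, and then double $X$. We call the resulting graph $G_\pi$, and we write $v_y$ for the tip of the probe at $y$.

## 5 Which Functions Are Forest Residuals?

### 5.1 The classification

**Theorem 1.** *For a rational function $f$, the following are equivalent.*

1. *$f$ is the residual of a vertex of a finite graph.*
2. *$f$ is the residual of a vertex of a finite connected bipartite graph.*
3. *$f\in q^2R$, $f\succeq0$, and*
$$f=q^2+O(q^3)\quad\Longrightarrow\quad f\succeq \frac{q^2}{(1+q)^2}. \tag{3}$$

The bound in (3) is $x^2$, the residual of the 4-cycle. Longer cycles impose no analogous bound. After any positive leading term of order at least two other than $q^2$ itself, a residual can continue in any way that keeps it in $R$.

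Necessity is proved in Appendix A.2. For sufficiency, we wedge three graphs at one vertex. The first matches finitely many Taylor coefficients (Appendix A.3). The second corrects the entire remainder modulo two (Appendix A.4). The third, made from two copies of $G_\pi$, supplies what is left exactly (Appendices A.5 and A.6).

### 5.2 Magnitudes and singular scales

**Theorem 2.** *The $\mathbb Q$-linear span of the magnitudes of finite graphs is $\mathbb QR$. This is the space of functions in $\mathbb Q(q)$ whose poles in $\mathbb C$ are all reciprocals of algebraic integers. Connected bipartite graphs already span it.*

**Corollary 3.** *For a nonzero $q_0\in\mathbb C$, the following are equivalent.*

1. *$1/q_0$ is an algebraic integer.*
2. *The kernel $Z$ of some graph is singular at $q_0$.*
3. *Residuals in connected bipartite graphs have poles of every order at $q_0$.*
4. *Magnitudes of connected bipartite graphs have poles of arbitrarily high order at $q_0$.*

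The implication from 2 to 1 is elementary. The converse shows that there is no other obstruction, and so it identifies exactly the scales at which the unregularized system has a unique solution on every graph. Both results are proved in Appendix A.7.

### 5.3 Finite scale banks

**Corollary 4.** *Let $q_i=a_i/n_i\in(0,1)$, for $1\le i\le K$, be distinct fractions in lowest terms.*

1. *The vectors $(f(q_1),\dots,f(q_K))$, with $f$ a residual having no pole at these scales, are dense in $\mathbb R^K$.*
2. *If a nonzero residual vanishes at every $q_i$, its leading coefficient is divisible by $a_1\cdots a_K$.*
3. *For every $k\ge3$, some vertex on a cycle has a residual with leading term $a_1\cdots a_K\,q^k$ whose zeros in $(0,1)$ are exactly $q_1,\dots,q_K$.*

The proof is in Appendix A.7. When every $a_i\ge2$, all kernels are invertible on the bank, so these values are also limits of ridge residuals as $\lambda\to0^+$.

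## 6 Examples

Table 1 applies Theorem 1, using $x^2=q^2-2q^3+3q^4-4q^5+\cdots$. Successive Taylor truncations of $x^2$ are alternately realizable and not realizable.

**Table 1:** Realizable and non-realizable functions.

| Function | A residual? | Reason |
|---|---|---|
| $q^2$ | yes | exceeds $x^2$ at order 3 |
| $q^2-2q^3$ | no | falls below $x^2$ at order 4 |
| $q^2-2q^3+3q^4$ | yes | exceeds $x^2$ at order 5 |
| $2q^2-10^6q^3$ | yes | (3) does not apply |
| $q^3/(1-q-q^3)^{100}$ | yes | (3) does not apply |
| $2q^3/(2-3q)$ | no | not in $R$ |

The scale bank of Anonymous (2026) is
$$\tfrac1{20},\ \tfrac2{25},\ \tfrac{13}{100},\ \tfrac{21}{100},\ \tfrac{17}{50},\ \tfrac{13}{25},\ \tfrac{37}{50},\ \tfrac{19}{20}.$$
Only the first of these scales can be singular. There are vertices on cycles whose residual vanishes at all eight. The least leading coefficient of such a nonzero residual is the product of the numerators, $84{,}828{,}198$.

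## 7 Conclusion

Integrality, a positive onset of order at least two, and one comparison with the 4-cycle are the only laws obeyed by the forest residual of a vertex. In particular, the relation between small-scale behavior and cycles places almost no restriction on the rest of the function. The same construction identifies all poles of graph magnitudes and shows that magnitudes span the largest space that integrality permits.

## A Proofs

Let $\mathcal R$ denote the set of residuals of vertices in connected bipartite graphs.

### A.1 Products, wedges, doubling, and cycles

Parts (a) and (b) below are matrix forms of Leinster (2019, Lemma 3.6 and Corollary 4.10).

**Lemma 5.**

*(a) For a Cartesian product, $T$ and $w$ are the tensor products of those of the factors.*

*(b) For the wedge of $G_1$ and $G_2$ at $c$, with matrices and vectors extended by zero,*
$$T=T^{G_1}+T^{G_2}-\mathbf e_c\mathbf e_c^\top,\qquad w=w^{G_1}+w^{G_2}-\mathbf e_c .$$
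*Hence residuals add at $c$, and $\mathcal R$ is closed under addition.*

*(c) Let $G'$ be obtained from $G$ by doubling an independent set $X$. Put $\kappa=2/(1-q^2)$ and $M=(\kappa I-T_{XX})^{-1}$. Then $M$ has entries in $R$. For vertices $u,v\notin X$ of $G$ and $y\in X$,*
$$T'_{uv}=T_{uv}+T_{uX}MT_{Xv},\qquad w'(v)=w(v)+T_{vX}Mw_X,\qquad w'(y)=\tfrac\kappa2(Mw_X)(y).$$
*Moreover, $\operatorname{Mag}(G')=\operatorname{Mag}(G)+w_X^\top Mw_X$.*

*Proof.* (a) Distances add over the factors, so $Z$ is a tensor product.

(b) If $\phi$ is supported on $G_1$ and $z\in G_2$, then $(Z\phi)(z)=q^{D(z,c)}(Z\phi)(c)$. Thus $ZT^{G_1}\mathbf e_u=\mathbf e_u$ for $u\in G_1\setminus\{c\}$. Also, $ZT^{G_1}\mathbf e_c$ agrees with $Z\mathbf e_c$ on $G_2$ and vanishes elsewhere. These statements and their counterparts for $G_2$ verify the formula for $T$ column by column. Degrees add at $c$, so (1) gives additivity of residuals.

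(c) The matrix $\kappa I-T_{XX}$ equals $I$ at $q=0$, so it is invertible over $R$. Twins are at distance two, and all other distances are inherited from $G$. If a right-hand side takes equal values on twins, so does the solution of the system with matrix $Z'$. Replacing each pair of twin unknowns by their sum gives a system on $G$ with matrix
$$\widetilde Z=Z-\kappa^{-1}\sum_{y\in X}\mathbf e_y\mathbf e_y^\top,$$
because $(1+q^2)/2=1-\kappa^{-1}$. The Woodbury identity gives $\widetilde Z^{-1}=T+T_{\cdot X}MT_{X\cdot}$. Apply this to $\mathbf e_v$ and to $\mathbf 1$, and use $I+T_{XX}M=\kappa M$ for the coordinates in $X$. □

**Lemma 6.** *In $C_{2k}$, with $k\ge2$, the diagonal entries of $T$, the weights, and the residuals are respectively*
$$\theta_k=\frac{1+q^2}{(1-q^2)(1-q^{2k})},\qquad \omega_k=\frac{1-q}{(1+q)(1-q^k)},\qquad \rho_k=q^k\omega_k .$$
*The entry of $T$ between antipodal vertices is $q^k\theta_k$. In particular, $\rho_2=x^2$.*

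*Proof.* Let $\Sigma$ be the antipodal permutation matrix and let $L=(1+q^2)I-qA$. Entrywise computation gives $LZ=(1-q^2)(I-q^k\Sigma)$. Therefore
$$T=\frac{(I+q^k\Sigma)L}{(1-q^2)(1-q^{2k})},$$
and the formulas follow. □

### A.2 Necessary conditions

Fix a vertex $v$. For $z\ne v$, let $p_z$ count the neighbors of $v$ at distance $D(z,v)-1$ from $z$, and let $l_z$ count those at distance $D(z,v)$. Note that $p_z\ge1$. The next identity is a counterpart, for the residual, of the BFS-shell identity that Anonymous (2026) proves for the forest-prediction defect.

**Lemma 7.** *We have*
$$r(v)=\sum_{z\ne v}q^{D(z,v)}\,(p_z-1+l_zx)\,w(z). \tag{4}$$
*Consequently, $r(v)\in q^2R$ and $r(v)\succeq0$. If $r(v)\neq0$, then $v$ lies on a cycle.*

*Proof.* For a neighbor $n$ of $v$, put $\phi_n=(q^2\mathbf e_v-q\mathbf e_n)/(1-q^2)$. Then $\mathbf 1^\top\phi_n=-x$, and
$$q^{-D(z,v)}(Z\phi_n)(z)=\begin{cases}-1,&D(z,n)=D(z,v)-1,\\ -x,&D(z,n)=D(z,v),\\ 0,&D(z,n)=D(z,v)+1.\end{cases} \tag{5}$$
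Applying $\mathbf 1^\top\phi=w^\top Z\phi$ to $\phi=\mathbf e_v+\sum_n\phi_n$ gives (4).

By (2), every nonzero term of (4) has a positive leading coefficient. Its order is at least two, since $p_z=1$ when $z$ is adjacent to $v$. Finally, a nonzero term means that two distinct neighbors of $v$ are joined to $z$ by paths avoiding $v$. □

**Proposition 8.** *If $r(v)=q^2+O(q^3)$, then $r(v)\succeq x^2$.*

*Proof.* By (4), the coefficient of $q^2$ is twice the number of triangles at $v$ plus $\sum_{D(z,v)=2}(p_z-1)$. Hence some vertex $u$ at distance two has exactly two common neighbors $a,a'$ with $v$. Let $N'$ be the set of the other neighbors of $v$. Define $p'_z$ and $l'_z$ as before, but counting only neighbors in $N'$. Put
$$\phi=\frac{\mathbf e_v-q\mathbf e_a-q\mathbf e_{a'}+q^2\mathbf e_u}{(1-q^2)^2}+\sum_{n\in N'}\phi_n .$$
Then $\mathbf 1^\top\phi=1-d_vx+x^2$ and $(Z\phi)(v)=1$.

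For $z\ne v$, write
$$j=D(z,v),\qquad i=1+D(z,a)-j,\qquad i'=1+D(z,a')-j,\qquad m=2+D(z,u)-j .$$
The identity $\mathbf 1^\top\phi=w^\top Z\phi$ and (5) give
$$r(v)-x^2=\sum_{z\ne v}E_z\,w(z),\qquad E_z=q^j\,(p'_z+l'_zx-F_z),\qquad F_z=\frac{1-q^i-q^{i'}+q^m}{(1-q^2)^2}. \tag{6}$$

For a given $z$, we may assume $i\le i'$. The triangle inequality gives $0\le i\le i'\le2$ and $i'\le m\le i+2$. If $i\ge1$, then neither $a$ nor $a'$ is closer to $z$ than $v$ is, so $p'_z\ge1$. There are three cases.

- If $i=0$, then $F_z=(q^m-q^{i'})/(1-q^2)^2\preceq0$. Thus $E_z\succeq0$, and $E_z$ has order $j$ when $p'_z\ge1$.
- If $i=1$, then $F_z=1-\nu q+O(q^2)$ with $\nu\in\{1,2\}$. Thus $E_z\succ0$, with order at most $j+1$.
- If $i=2$, then $F_z=1+(q^m-q^4)/(1-q^2)^2$. Thus $E_z\prec0$ only when $p'_z=1$, $l'_z=0$, and $m\le3$. In that event, $\operatorname{ord}E_z=j+m=D(z,u)+2$.

Since $j+i\le j+m=D(z,u)+2$, the first two cases show that
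$$i\le1\ \text{ and }\ p'_z\ge1\quad\Longrightarrow\quad E_z\succ0\ \text{ and }\ \operatorname{ord}E_z\le D(z,u)+2. \tag{7}$$

Suppose $E_z\prec0$, and take a shortest path from $z$ to $u$. It avoids $v$ because $m\le3$. As $p'_z=1$ and $p'_u=0$, the path has consecutive vertices $y,y'$ with $p'_y\ge1$ and $p'_{y'}=0$.

We have $D(y',v)\le D(y,v)$. Otherwise, a shortest path from $v$ to $y$ through $N'$ would extend to a shortest path to $y'$. Since $p'_{y'}=0$, one of $a,a'$ is at distance $D(y',v)-1$ from $y'$, and hence at distance at most $D(y,v)$ from $y$. So $y$ satisfies the hypothesis of (7). In particular $y\ne z$, and
$$\operatorname{ord}E_y\le D(y,u)+2<D(z,u)+2=\operatorname{ord}E_z .$$

Every negative term of (6) is therefore preceded by a nonzero term of strictly smaller order. All terms of least order are positive, so the sum is $\succeq0$. □

### A.3 Matching finitely many coefficients

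**Lemma 9.** *For all $N\ge1$ and $k\ge3$, the set $\mathcal R$ contains functions of the forms*

*(a) $q^k-(N+1)q^{k+1}+O(q^{k+2})$,*

*(b) $2q^2-(N+4)q^3+O(q^4)$,*

*(c) $x^2+q^k-(2N+1)q^{k+1}+O(q^{k+2})$.*

*Proof.* All three graphs below are bipartite, so $l_z=l'_z=0$ throughout.

(a) In $C_{2k}$, let $u$ be opposite $v$, and replace one neighbor of $u$ by $N$ twins. Only $u$ has $p_z>1$, so (4) gives $r(v)=q^kw(u)$. Apply (2) with $d_u=N+1$.

(b) Take $K_{2,3}$ with larger side $\{v,u_1,u_2\}$, and add vertices $z_1,\dots,z_N$, each adjacent to $u_1$ and $u_2$. By (4),
$$r(v)=q^2\big(w(u_1)+w(u_2)\big)+q^3\sum_n w(z_n).$$
Apply (2) with $d_{u_1}=d_{u_2}=N+2$.

(c) Take a 4-cycle $v,a,u,a'$ and add a path $v=z_0,z_1,\dots,z_{2k-2}=u$. Replace $z_{k-1}$ by $N$ twins. Identity (6) applies with $N'=\{z_1\}$, and its terms are as follows.

| $z$ | $(i,i',m)$ | $p'_z$ | $E_z$ |
|---|---|---|---|
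| $a,\ a'$ | $(0,2,2)$ | 0 | $0$ |
| $z_n$, $1\le n\le k-2$ | $(2,2,4)$ | 1 | $0$ |
| each of the $N$ twins | $(2,2,2)$ | 1 | $-q^{k+1}/(1-q^2)$ |
| $z_k$ | $(0,0,0)$ | 1 | $q^k$ |
| $z_n$, $n>k$ | $(0,0,0)$ | 0 | $0$ |

Apply (2) with $d_{z_k}=N+1$. □

**Lemma 10.** *If $f\in q^3R$ and $f\succ0$, then for every $m$ there is $r\in\mathcal R$ with $f-r\in q^mR$.*

*Proof.* Let $cq^k$ be the leading term of $f$. Subtract $(c-1)\rho_k$ and the residual of Lemma 9(a). For large $N$, the remainder is $\succ0$ and has order $k+1$. Repeat until the order is at least $m$. The sum of the subtracted functions lies in $\mathcal R$ by Lemma 5(b). □

### A.4 Realization modulo two

**Lemma 11.** *Let $m\ge2$ and $h\in q^{m+1}R$. There is $r\in\mathcal R$ with $h-r\in2q^mR$.*

*Proof.* The ring $\bar R=R/2R$ consists of the rational functions over $\mathbb F_2$ that are regular at $q=0$, or equivalently at $x=0$. For any vertex $c$, put $\phi=T\mathbf e_c$. Since $Z$ is symmetric with unit diagonal,
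$$T_{cc}=\phi^\top Z\phi\equiv\sum_z\phi(z)^2\equiv w(c)^2\pmod{2R}. \tag{8}$$

Let $W\subseteq1+q\bar R$ be the set of reductions of weights in connected bipartite graphs with at least one edge. We claim that $W=1+q\bar R$.

The graph $K_2$ gives $1+x\in W$. By Lemma 5(b), the set $W-1$ is closed under addition. By Lemma 5(a), it contains $f+g+fg$ whenever it contains $f$ and $g$, so it also contains $fg$. Hence $W\supseteq1+x\mathbb F_2[x]$.

By Lemma 5(c) and (8), doubling $c$ changes its weight to
$$\frac{w(c)}{2-(1-q^2)T_{cc}}\equiv\frac{(1+x)^2}{w(c)} .$$
Taking $w(c)\equiv(1+x)^2U$ shows that $1/U\in W$ for every $U\in1+x\mathbb F_2[x]$. Closure under products proves the claim.

Now wedge $C_{2m}$ onto such a graph at $c$, and let $v$ be the antipode of $c$ in this cycle. By the claim and Lemma 5(b), the weight $w(c)$ in the wedge can have any reduction in $1+q\bar R$. Double $c$, which leaves $d_v$ unchanged. Lemmas 5(c) and 6, together with (8), show that the new residual $r$ of $v$ satisfies
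$$q^{-m}r=\omega_m+\frac{\theta_m\,w(c)}{\kappa-T_{cc}}\equiv\omega_m+\frac{\theta_m}{w(c)}\pmod{2R}.$$
Both $\omega_m$ and $\theta_m$ have constant term $1$. The right-hand side therefore ranges over all of $q\bar R$, which contains the reduction of $q^{-m}h$. □

### A.5 An eigenvalue of the signed network

The group $\Gamma=\{\pm1\}^2$ acts on $B(Q,S)$ by multiplying the coordinates $(a,b)$ of the keys and permuting the wires accordingly. Let $\zeta_0$ take the value $ab$ at each key $(s,a,b)$ with $s$ even, and $0$ at all other vertices. Define $\zeta_1$ in the same way for odd sites. We also regard $\zeta_0$ as a sign pattern on $X$.

**Proposition 12.** *In $B(Q,S)$, we have $T_{XX}\zeta_0=t\,\zeta_0$, where*
$$\frac1t=(1-q^2)\left(1-q^2-\frac{Q^2}{1-q^2+S}\right). \tag{9}$$

*Proof.* For a vertex $z$ and a site $s'$, put
$$\Lambda(z,s')=\sum_{a',b'}a'b'\,q^{D(z,(s',a',b'))}.$$
Vertices of type 1 wires are fixed by $(1,-1)\in\Gamma$, and vertices of type 2 wires are fixed by $(-1,1)$. Both elements reverse the sign of $a'b'$. Hence $\Lambda(z,s')=0$ for every wire vertex $z$.

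Now let $z=(s,a,b)$. A shortest path between keys is a sequence of moves of two kinds.

- A *turn* has length $2$, stays at one site, and changes one of the two coordinates. Both turns are available at every key.
- A *crossing* traverses a link of direction $i$ and has length $\ell_i$. From coordinates $(a,b)$, it can arrive at any coordinates except $(-a,\epsilon_ib)$.

Two consecutive crossings along given links can arrive at any key of the final site. Indeed, a type 1 wire allows a free choice of the second coordinate, and a type 2 wire then allows a free choice of the first.

*Case $s'=s$.* A route that leaves the site and returns has length at least $4$. The four distances are therefore $0,2,2,4$, and $\Lambda(z,s)=ab\,(1-q^2)^2$.

*Case $s'\ne s$, with no link between them.* Every route has at least two crossings. Take a shortest route to any key at $s'$, delete its turns, and choose new wires along the same links. This reaches any other key at $s'$ with no increase in length. The four distances are equal, and $\Lambda(z,s')=0$.

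*Case of a link $\{s,s'\}$ of direction $i$.* Every route includes a crossing of direction $i$, and every further move costs at least $2$. Three keys are thus at distance $\ell_i$. The key $(s',-a,\epsilon_ib)$ is at distance $\ell_i+2$, attained by a crossing and a turn. Hence $\Lambda(z,s')=ab\,\epsilon_iq^{\ell_i}(1-q^2)$.

Summing over sites gives
$$Z\zeta_0=(1-q^2)\big[(1-q^2)\zeta_0+Q\zeta_1\big],\qquad Z\zeta_1=(1-q^2)\big[Q\zeta_0+(1-q^2+S)\zeta_1\big].$$
It follows that
$$Z\Big(\zeta_0-\frac{Q}{1-q^2+S}\,\zeta_1\Big)=\frac{\zeta_0}{t}.$$
Apply $T$ and restrict to $X$. □

**Choice of the polynomials.** Let $h\in1+q^2R$, and write $h=P/U$ with $U(0)=1$. After multiplying $P$ and $U$ by $1-U'(0)q$, we may assume $U\equiv P\equiv1\pmod{q^2}$. Set
$$Q=q^2P,\qquad S=UP-1+q^2. \tag{10}$$
Both lie in $q^2\mathbb Z[q]$, and (9) becomes $1/t=(1-q^2)(1-q^2-q^4h)$. As $h$ varies, $1/t$ ranges over a full coset of $q^6R$ with constant term $1$. By Section 3.2, so does $t$.

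### A.6 Exact realization and proof of the classification

**Lemma 13.** *Fix $k\ge3$. The base $c$ and tip $v$ of the probe $A_\pm$ satisfy*
$$T_{cc}=\tau,\qquad w(c)=\omega\pm\delta,\qquad T_{vc}=\pm\beta,\qquad r(v)=\alpha,$$
*where $\tau,\omega,\delta,\beta,\alpha$ depend only on $k$. The elements $\tau$, $\omega$, $q^{-3}\delta$, and $q^{-k-3}\beta$ lie in $1+qR$, and $\alpha\in q^kR$. The two probes have equal magnitude.*

*Proof.* The graph $H$ is vertex-transitive. Let $\theta$ be the diagonal entry of its inverse kernel, and let $\omega$ be its vertex weight. In $K_2$, the off-diagonal entry of $T$ is $-q$ times the diagonal entry. Lemmas 5(a) and 6 therefore give $T^H_{cc_\pm}=\pm q^3\theta$.

After wedging on $C_{2k}$, the vertex $c_\pm$ has diagonal entry $\theta+\theta_k-1$ and weight $\omega'=\omega+\omega_k-1$. Also $T_{vc}=0$ and $T_{vc_\pm}=q^k\theta_k$. Put $\mu=(\kappa+1-\theta-\theta_k)^{-1}\in1+qR$. Doubling $c_\pm$ gives, by Lemma 5(c),
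$$\tau=\theta+q^6\theta^2\mu,\qquad \delta=q^3\theta\mu\omega',\qquad \beta=q^{k+3}\theta\theta_k\mu,\qquad \alpha=\rho_k+q^k\theta_k\mu\omega' .$$
Both probes have magnitude $\operatorname{Mag}(H)+\operatorname{Mag}(C_{2k})-1+\mu\omega'^2$. □

**Proposition 14.** *For every $k\ge3$, there is $g_k\in q^kR$ such that $g_k+2q^{k+12}R\subseteq\mathcal R$.*

*Proof.* Choose $Q$ and $S$ by (10), and write $B=B(Q,S)$. Consider the graph obtained by attaching the probes with sign pattern $\pi$, before $X$ is doubled. By Lemmas 5(b) and 13, it satisfies
$$T_{XX}=T^B_{XX}+(\tau-1)I,\qquad w_X=w^0+\delta\pi,\qquad T_{v_yX}=\pi(y)\,\beta\,\mathbf e_y^\top, \tag{11}$$
where $w^0=w^B_X+(\omega-1)\mathbf 1$ is $\Gamma$-invariant. The doubling matrix is
$$M=\big((\kappa+1-\tau)I-T^B_{XX}\big)^{-1}.$$
It commutes with $\Gamma$ and does not depend on $\pi$. Thus $\xi=Mw^0$ is $\Gamma$-invariant. By Proposition 12,
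$$M\zeta_0=\eta\,\zeta_0,\qquad \eta=(\kappa+1-\tau-t)^{-1}. \tag{12}$$

Take $\pi=\zeta_0$. No tip is adjacent to $X$, so doubling $X$ preserves the degrees of the tips. Lemma 5(c) gives, in $G_{\zeta_0}$,
$$r(v_y)=\alpha+\zeta_0(y)\,\beta\,\xi(y)+\beta\delta\eta .$$

Let $y=(s,1,1)$ and $y'=(s,1,-1)$ for an even site $s$. Then $\xi(y)=\xi(y')$ and $\zeta_0(y)=-\zeta_0(y')$. Wedge two copies of $G_{\zeta_0}$, identifying $v_y$ in the first with $v_{y'}$ in the second. The terms involving $\xi$ cancel, and the common vertex has residual
$$2\alpha+2\beta\delta\eta .$$

Only $\eta$ depends on $h$. As $h$ varies, $t$ ranges over a coset of $q^6R$, and $\kappa+1-\tau-t$ has constant term $1$. Hence $\eta$ ranges over a full coset $\eta_0+q^6R$. Since $\beta\delta$ is $q^{k+6}$ times a unit, the result follows with $g_k=2\alpha+2\beta\delta\eta_0$. □

*Proof of Theorem 1.* Statement 2 implies 1, and 1 implies 3 by Lemma 7 and Proposition 8. Assume 3. The zero function is realized by a tree, so suppose $f\succ0$.

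*Order at least three.* Put $k=\operatorname{ord}f+1$ and $m=k+12$. Then $f-g_k$ has the same leading term as $f$. Lemma 10 gives $r_1\in\mathcal R$ with
$$f-g_k-r_1\in q^{m+1}R.$$
Lemma 11 then gives $r_2\in\mathcal R$ with
$$f-g_k-r_1-r_2\in2q^mR.$$
By Proposition 14, $r_3=f-r_1-r_2$ lies in $\mathcal R$. Hence $f=r_1+r_2+r_3\in\mathcal R$.

*Leading term $cq^2$ with $c\ge2$.* Subtract $(c-2)\rho_2$ and the residual of Lemma 9(b). For large $N$, the remainder is $\succ0$ and has order three, so the first case applies.

*Leading term $q^2$.* If $f=x^2$, use $C_4$. Otherwise, (3) shows that $f-x^2$ has leading term $cq^k$ with $c\ge1$ and $k\ge3$. Subtract from $f$ both $(c-1)\rho_k$ and the residual of Lemma 9(c). For large $N$, the remainder is $\succ0$ and has order $k+1$, so the first case applies again. □

### A.7 Magnitudes, poles, and scale banks

An integer polynomial with constant term $1$ factors as $\prod_j(1-\vartheta_jq)$, where the $\vartheta_j$ are algebraic integers. Conversely, such a product has integer coefficients whenever it has rational coefficients. This gives the description of $\mathbb QR$ in Theorem 2.

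*Proof of Theorem 2.* Every magnitude lies in $R$. Let $\mathcal M$ be the $\mathbb Q$-span of the magnitudes of connected bipartite graphs. We must show that $R\subseteq\mathcal M$.

Modify (10) by taking $Q=2q^2P$, listing each signed monomial of $q^2P$ twice. Then $1/t=(1-q^2)(1-q^2-4q^4h)$, so the eigenvalue $\eta$ of (12) ranges over a coset of $4q^6R$.

Let $\psi(s)=(-1)^{\sum_i s_i}$, with the sum taken over the second copies of these monomials. At an odd site, the two links belonging to one monomial lead to even sites with opposite values of $\psi$. The values of $\Lambda$ in the proof of Proposition 12 therefore give $Z(\psi\zeta_0)=(1-q^2)^2\psi\zeta_0$ in $B(Q,S)$. Thus $\psi\zeta_0$ is an eigenvector of $M$ with eigenvalue
$$\eta'=\big(\kappa+1-\tau-(1-q^2)^{-2}\big)^{-1},$$
which does not depend on $h$.

Before $X$ is doubled, the magnitude is independent of $\pi$, by Lemmas 5(b) and 13. Doubling adds $(w^0+\delta\pi)^\top M(w^0+\delta\pi)$. Both $\zeta_0$ and $\psi\zeta_0$ are eigenvectors of the symmetric matrix $M$, and both are orthogonal to the invariant vector $w^0$. Hence
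$$\operatorname{Mag}(G_{\zeta_0})-\operatorname{Mag}(G_{\psi\zeta_0})=|X|\,\delta^2(\eta-\eta').$$
So $\delta^2(\eta-\eta')\in\mathcal M$ for every $h$. Taking differences over two choices of $h$ gives $4q^6\delta^2R\subseteq\mathcal M$, and therefore $q^{12}R\subseteq\mathcal M$.

The $n$-dimensional cube has magnitude $2^n(1-x)^n$ for $n\ge0$, so $\mathbb Z[x]\subseteq\mathcal M$. Since $x^j=q^j+O(q^{j+1})$, we have $R=\mathbb Z[x]+q^{12}R\subseteq\mathcal M$. □

*Proof of Corollary 3.* Each of 3 and 4 implies 2. For 3, use a pole of order at least two, which the reference $1-d_vx$ cannot supply. Statement 2 implies 1 because $\det Z$ is an integer polynomial with constant term $1$.

Assume 1, and let $U$ be the reversed minimal polynomial of $1/q_0$. Then $U\in\mathbb Z[q]$, $U(0)=1$, and $q_0$ is a simple zero of $U$. For every $n\ge1$, Theorem 1 realizes $q^3/U^n$ as a residual, which gives 3. Theorem 2 writes $1/U^n$ as a linear combination of magnitudes of connected bipartite graphs. One of these has a pole of order at least $n$ at $q_0$, which gives 4. □

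*Proof of Corollary 4.* For 1, put $L_i=\prod_{j\ne i}(a_j-n_jq)$. For $N\ge4$ and arbitrary integers $c_i$, Theorem 1 realizes
$$f=q^3+q^N\sum_ic_iL_i.$$
Its value at $q_i$ is $q_i^3+c_i\,q_i^NL_i(q_i)$. These vectors form a translated rectangular lattice whose nonzero spacings tend to zero as $N\to\infty$.

For 2, write the residual as $P/U$ with $U(0)=1$. Then $P$ vanishes at each $q_i$. By Gauss's lemma, $\prod_i(a_i-n_iq)$ divides $P$ in $\mathbb Z[q]$. The residual and $P$ have the same first nonzero Taylor coefficient, which is thus divisible by $a_1\cdots a_K$.

For 3, apply Theorem 1 to $q^k\prod_i(a_i-n_iq)$. The realizing vertex lies on a cycle by Lemma 7. □

## B Limitations

The classification concerns the unregularized residual. We make no corresponding claim for a fixed positive ridge, where our wedge and doubling formulas do not apply. The realizing graphs are very large, and we do not control the degree of the distinguished vertex. Theorem 1 therefore does not classify residuals at a fixed degree, or describe their distribution on benchmark graphs. Theorem 2 determines the span of the magnitudes, but leaves open which individual functions are the magnitude of a single graph.
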